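# Agnostic tests can be uniformly most powerful in the presence of nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic test may accept a hypothesis, reject it or remain undecided, and so it can bound the probabilities of both kinds of error. Coscrato, Izbicki and Stern obtained uniformly most powerful (UMP) agnostic tests for a real parameter with monotone likelihood ratio. With nuisance parameters, they obtained optimality only among unbiased tests. We extend their UMP theorem to models with nuisance parameters, under a condition that is necessary and sufficient. In exponential families the condition is explicit: the upper conditional critical value and the negative of the lower one must be Lévy–Khintchine exponents. For instance, two balanced inverse Gaussian samples with a common known shape admit a UMP agnostic test exactly when both error bounds are at most one half. We also show that, in continuous two-parameter exponential families, only two structures yield UMP unilateral tests for all error bounds and sample sizes. Finally, we characterize the general hypotheses that admit UMP agnostic tests for all error bounds.

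## 1 Introduction

A standard test that fails to reject a hypothesis, $H_0$, gives no guarantee that $H_0$ can be asserted. Agnostic tests provide such a guarantee by adding a third decision, which is to remain in doubt. Since doubt is of little use to the practitioner, one wants the test that reaches the correct conclusion most often, whatever the value of the parameter.

Berg (2004) found this test for two simple hypotheses. Coscrato, Izbicki and Stern (2020), henceforth CIS, found it for unilateral hypotheses about a real parameter with monotone likelihood ratio (Theorem 2 of the arXiv version). For exponential families with nuisance parameters, they found a test that is best among unbiased tests (their Theorem 5). Later work studies error rates conditional on reaching a decision between two distributions (Ndaoud et al., 2024; Rava and Gang, 2026) and consistent three-decision tests (Bhadane et al., 2026). These results leave open when the restriction to unbiased tests can be removed.

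For standard tests, the closest work is Lehmann and Stein (1948). By constructing least favorable priors in normal models, they showed that some classical tests are UMP and others are not. Fraser (1956) gave a sufficient condition based on partial sufficiency. Convex duality characterizes the most powerful test against each fixed alternative through an optimization over priors (Krafft and Witting, 1967; Rudloff and Karatzas, 2010), which is often carried out numerically (Elliott et al., 2015). Michel (1979) showed that conditional tests in exponential families are asymptotically efficient. Pfanzagl (1968) characterized one-parameter exponential families by the existence of UMP tests.

Here, we determine when UMP agnostic tests exist in the presence of nuisance parameters. In exponential families the answer can be read from the conditional critical values, with no optimization over priors. The same criterion tells when the usual unilateral UMP unbiased standard test is UMP. As far as we know, it is new in that setting too.

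Section 2.1 extends the UMP theorem of CIS and proves a converse. Section 2.2 turns this result into the Lévy–Khintchine criterion and applies it to examples. Section 3 studies the problems that admit UMP agnostic tests for all error bounds. The proofs are collected in Section 5.

## 2 The power of agnostic tests under nuisance parameters

The data have distribution $\mathbb P_\theta$, $\theta\in\Theta$, with density $f_\theta$ relative to a probability $\mu$. Expectations, independence and almost sure (a.s.) statements refer to $\mu$, unless a subscript says otherwise. The hypotheses $H_0$ and $H_1$ partition $\Theta$, and $\alpha,\beta\in(0,1)$. We use the terminology of CIS and allow randomization.

**Definition 1.** An agnostic test is a pair $\phi=(\phi_0,\phi_1)$ of nonnegative statistics with $\phi_0+\phi_1\le1$. They are the probabilities of accepting and of rejecting $H_0$. The test has size $(\alpha,\beta)$ if $\mathbb E_\theta\phi_1\le\alpha$ on $H_0$ and $\mathbb E_\theta\phi_0\le\beta$ on $H_1$. Its power is $\mathbb E_\theta\phi_0$ on $H_0$ and $\mathbb E_\theta\phi_1$ on $H_1$. A test of size $(\alpha,\beta)$ is UMP if no test of that size has larger power at any $\theta$.

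A standard test of size $\alpha$ for $H_0$ is a statistic $\psi\in[0,1]$ with $\mathbb E_\theta\psi\le\alpha$ on $H_0$. It is UMP if it maximizes $\mathbb E_\theta\psi$ among such tests at every $\theta\in H_1$. Standard tests for $H_1$ are defined by exchanging the hypotheses.

### 2.1 Uniformly most powerful tests

Assumption 1 asks for a monotone likelihood ratio only after conditioning on a statistic.

**Assumption 1.** There exist a real statistic $Y$ and a statistic $T$ such that $f_\theta=g_\theta(Y,T)$, where $g_\theta(\cdot,t)$ is nonincreasing for $\theta\in H_0$ and nondecreasing for $\theta\in H_1$.

Let $q(\cdot,t)$ be the left-continuous quantile function of $Y$ given $T=t$. After adding an independent uniform variable to the data to break ties, the conditional distributional transform (Rüschendorf, 2009) gives a variable $U$ such that
$$U\sim\text{Uniform}(0,1),\qquad U\text{ is independent of }T,\qquad Y=q(U,T)\ \text{a.s.}$$

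**Definition 2.** Let $\phi_0^*=\mathbb I(U\le\beta)$ and $\phi_1^*=\mathbb I(U>1-\alpha)$. If $\alpha+\beta\le1$, then $\phi^*=(\phi^*_0,\phi^*_1)$ is the conditional agnostic test. A threshold for $\theta\in H_i$ is a function $L$ of $T$ such that, a.s., $f_\theta\ge L$ when $\phi_i^*=1$ and $f_\theta\le L$ when $\phi_i^*=0$.

For example, if $\theta\in H_1$, then $g_\theta(q(1-\alpha,T),T)$ is a threshold. It is the likelihood ratio at the critical value.

**Definition 3.** Let $\mathcal F_i$ be the set of finite nonnegative linear combinations of $\{f_\theta:\theta\in H_i\}$. Let $\mathcal K_i$ be the set of functions of $T$ that lie in the $L^1(\mu)$-closure of $\mathcal F_i$.

Assumption 2 says that the hypotheses touch and that $T$ is boundedly complete where they do.

**Assumption 2.** If $h(T)$ is bounded and $\mathbb E[h(T)L]=0$ for every $L\in\mathcal K_0\cap\mathcal K_1$, then $h(T)=0$ a.s.

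**Theorem 1.** *Let Assumption 1 hold, and consider the conditions*

- *(R) every $\theta\in H_1$ has a threshold in $\mathcal K_0$;*
- *(A) every $\theta\in H_0$ has a threshold in $\mathcal K_1$.*

*Then:*

1. *$\phi_1^*$ has size $\alpha$ for $H_0$, and is UMP if and only if (R) holds. Likewise, $\phi_0^*$ has size $\beta$ for $H_1$, and is UMP if and only if (A) holds.*
2. *Under Assumption 2, a UMP standard test of size $\alpha$ for $H_0$ exists if and only if (R) holds. One of size $\beta$ for $H_1$ exists if and only if (A) holds.*
3. *Under Assumption 2, a UMP agnostic test of size $(\alpha,\beta)$ exists if and only if $\alpha+\beta\le1$ and both (R) and (A) hold. In this case, $\phi^*$ is UMP.*

The setting of the UMP theorem of CIS corresponds to a constant $T$, with $H_0:\theta\le\theta^*$ and $\mu=\mathbb P_{\theta^*}$. If $\mu$ is a total variation limit of alternatives, then $\mathcal K_0=\mathcal K_1=[0,\infty)$. Conditions (R) and (A) are then automatic, and one recovers their test without requiring Lebesgue densities. If $H_1$ has a smallest element $\theta_1$, as in Berg (2004), one recovers it from item 1 by using $\mathbb P_{\theta^*}$ for rejection and $\mathbb P_{\theta_1}$ for acceptance.

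When $T$ is not constant, (R) and (A) are real restrictions. Next, we make them explicit.

### 2.2 Exponential families

**Assumption 3.**

1. $(Y,T)\in\mathbb R\times\mathbb R^d$, $\theta=(\eta,\lambda)$, $M(\theta)=\mathbb E e^{\eta Y+\lambda\cdot T}$ and $f_\theta=e^{\eta Y+\lambda\cdot T}/M(\theta)$. The set $\Theta=\{M<\infty\}$ contains a neighborhood of $0$, and $H_0:\eta\le0$.
2. $T\in C$ a.s., where $C$ is the interior of the convex hull of the support of $T$.
3. The law of $Y$ given $T$ is a.s. not a point mass.

In a full exponential family, any linear inequality on the natural parameter whose boundary meets the interior of $\Theta$ can be written as in item 1. Items 2 and 3 hold whenever $(Y,T)$ has a Lebesgue density.

A function $c$ is a conditional $u$-quantile if $q(u,T)\le c(T)\le q(u+,T)$ a.s. The critical values of $\phi^*$ are conditional quantiles of orders $\beta$ and $1-\alpha$.

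**Definition 4.** A Laplace transform is a finite function on $C$ of the form $t\mapsto\int e^{s\cdot t}\nu(ds)$, where $\nu$ is a nonnegative measure on $\mathbb R^d$. A function $c:C\to\mathbb R$ is a Lévy exponent if $e^{rc}$ is a Laplace transform for every $r>0$.

By the Lévy–Khintchine formula (Lemma 4), the Lévy exponents are the functions
$$c(t)=a+b\cdot t+\tfrac12\,t^\top\Sigma t+\int\big(e^{s\cdot t}-(1+s\cdot t)\mathbb I(|s|\le1)\big)\,\Pi(ds).\tag{1}$$
Here $\Sigma$ is positive semidefinite, and $\Pi$ is a measure on $\mathbb R^d\setminus\{0\}$ such that $\int_{|s|\le1}|s|^2\Pi(ds)<\infty$ and $\int_{|s|>1}e^{s\cdot t}\Pi(ds)<\infty$ for $t\in C$. In particular, Lévy exponents are convex. If $d=1$, then $c$ is a Lévy exponent if and only if $c''$ is a Laplace transform.

**Theorem 2.** *Under Assumption 3, a UMP agnostic test of size $(\alpha,\beta)$ exists if and only if $\alpha+\beta\le1$ and*

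1. *there is a conditional $(1-\alpha)$-quantile, $c_1$, that is a Lévy exponent;*
2. *there is a conditional $\beta$-quantile, $c_0$, such that $-c_0$ is a Lévy exponent.*

*In this case, $\phi^*$ is UMP. Condition 1 alone is equivalent to the existence of a UMP standard test of size $\alpha$ for $H_0$. Condition 2 alone is equivalent to the existence of one of size $\beta$ for $H_1$.*

The proof also provides the least favorable priors. If $e^{\eta c_1}$ is the Laplace transform of $\nu_\eta$, then the prior against $(\eta,\lambda)\in H_1$ gives the point $(0,\lambda+s)$ a weight proportional to $M(0,\lambda+s)\nu_\eta(ds)$. The measures $\nu_\eta$ form a convolution semigroup, in which the distance to the null hypothesis plays the role of time.

Example 1 presents a UMP agnostic test whose critical regions are curved.

**Example 1 (Two inverse Gaussian means).** Consider two independent samples of size $n$ from inverse Gaussian laws with means $m_1,m_2\in(0,\infty]$ and a common known shape $\kappa$. Let $H_0:m_1\le m_2$ and $N=n\kappa$. The sample mean $\bar X_i$ has density proportional to
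$$x^{-3/2}\exp\Big(-\frac{N}{2x}-\frac{Nx}{2m_i^2}\Big),\qquad x>0.$$
Assumption 3 holds with $Y=\bar X_1-\bar X_2$, $T=\bar X_1+\bar X_2$ and $\mu$ given by $m_1=m_2=1$. Given $T=t$, the density of $Y$ on $(-t,t)$ is proportional to
$$(t^2-y^2)^{-3/2}e^{-v^2/2},\qquad\text{where } v=\frac{2\sqrt N\,y}{\sqrt{t(t^2-y^2)}}.$$
Since $dv/dy$ is proportional to $(t^2-y^2)^{-3/2}$, the statistic
$$V=\frac{\sqrt N(\bar X_1-\bar X_2)}{\sqrt{\bar X_1\bar X_2(\bar X_1+\bar X_2)}}$$
is standard normal given $T$. Let $z_u$ be the standard normal $u$-quantile. The conditional median of $Y$ is $0$. For $u\ne\frac12$ and $k=4N/z_u^2$, the conditional $u$-quantile is $\operatorname{sign}(z_u)w(t)$, where
$$w(t)=t^{3/2}(t+k)^{-1/2},\qquad w''(t)=\tfrac34k^2\,t^{-1/2}(t+k)^{-5/2}.$$
The function $w''$ is a product of Laplace transforms. Therefore $w$ is a Lévy exponent, while $-w$ is not convex.

By Theorem 2, a UMP agnostic test exists if and only if $\alpha\le\frac12$ and $\beta\le\frac12$. It accepts $H_0$ when $V\le z_\beta$ and rejects $H_0$ when $V>z_{1-\alpha}$. Chhikara (1975) obtained UMP unbiased standard tests for this comparison. At the usual error bounds and for every $n$, the restriction to unbiased tests is unnecessary.

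**Example 2 (Agnostic t-test).** Let $X_1,\dots,X_n$ be i.i.d. $N(m,\sigma^2)$, with $n\ge2$ and $H_0:m\le0$. Take $Y=\sum X_i$ and $T=\sum X_i^2$. Since $Y/\sqrt T$ is independent of $T$, the conditional $u$-quantile is $k_u\sqrt t$, where $k_u$ has the sign of $u-\frac12$. Its second derivative is $-k_ut^{-3/2}/4$. Hence condition 1 holds if and only if $\alpha\ge\frac12$, which is a result of Lehmann and Stein (1948). Similarly, condition 2 holds if and only if $\beta\ge\frac12$. The unilateral agnostic t-test of CIS is thus UMP only when $\alpha=\beta=\frac12$.

**Example 3 (Gamma shape).** Let $X_1,\dots,X_n$ be i.i.d. gamma with unknown shape $p$ and unknown scale, with $n\ge2$ and $H_0:p\le p_0$. Take $Y=\sum\log X_i$ and $T=\sum X_i$. The conditional quantiles are $k_u+n\log t$, and $(-\log t)''=t^{-2}$ is a Laplace transform. Therefore the rule for accepting $H_0$ is UMP for every $\beta$, while the rule for rejecting $H_0$ is never UMP.

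**Example 4 (Convexity is not enough).** Under $\mu$, let $T$ be uniform on $(-1,1)$ and let $Y$ given $T$ be $N(0,1+T^2)$. For $\alpha<\frac12$, the critical value $c_1(t)=z_{1-\alpha}\sqrt{1+t^2}$ is convex. However, $c_1''$ has a strict maximum at $0$, so it is not a Laplace transform. No UMP test exists for such $\alpha$.

## 3 Uniformly most powerful tests of every size

Say that a problem is *fully UMP* if it has a UMP agnostic test of size $(\alpha,\beta)$ whenever $\alpha+\beta\le1$. The unilateral z-test in CIS has this property. The following subsections show how far it extends.

### 3.1 Unilateral hypotheses

When $\alpha+\beta=1$, Theorem 2 asks the same quantile to be both convex and concave.

**Corollary 1.** *Under Assumption 3, the problem is fully UMP if and only if*
$$Y=a(U)+b(U)\cdot T\quad\text{a.s.},$$
*for functions $a$ and $b$ such that $u\mapsto a(u)+b(u)\cdot t$ is nondecreasing for every $t\in C$. If $C=\mathbb R^d$, this means that $Y-b\cdot T$ is independent of $T$ for a constant $b$.*

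With one nuisance parameter and i.i.d. sampling, only two structures remain.

**Theorem 3.** *Let Assumption 3 hold with $d=1$, and let $(Y,T)$ have a Lebesgue density. For i.i.d. samples from this model, the following are equivalent.*

1. *The problem is fully UMP for sample sizes $1$ and $2$.*
2. *The problem is fully UMP for every sample size.*
3. *One of the following holds:*
   - *(i) $Y-bT$ is independent of $T$ for a constant $b$;*
   - *(ii) for constants $y_0$ and $t_0$, either $T-t_0$ or $t_0-T$ has a gamma law, and $(Y-y_0)/(T-t_0)$ is independent of $T$.*

Case (i) is of the kind treated by Fraser (1956), and includes the comparison of two normal means with known variances. Case (ii) includes the comparison of two normal variances with known means. These two examples are classical (Lehmann and Romano, 2005, Chapter 3). Theorem 3 shows that there is no third structure.

### 3.2 General hypotheses

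The next result imposes no shape on the hypothesis.

**Assumption 4.** $f_\theta=e^{\theta\cdot Z}/M(\theta)$ and $\Theta=\{M<\infty\}\subset\mathbb R^m$ is open. The statistic $Z$ has a Lebesgue density that is positive on an open convex set $D$ and zero elsewhere. Both $H_0$ and $H_1$ have interior points.

**Theorem 4.** *Let Assumption 4 hold.*

1. *A UMP agnostic test of size $(\alpha,1-\alpha)$ exists if and only if there is an open half-space $R_\alpha$ such that $\mathbb P_\theta(Z\in R_\alpha)\le\alpha$ on $H_0$ and $\mathbb P_\theta(Z\in R_\alpha)\ge\alpha$ on $H_1$.*
2. *The problem is fully UMP if and only if such half-spaces exist for all $\alpha$ and $R_\alpha\cap D$ increases with $\alpha$. The UMP test then rejects $H_0$ when $Z\in R_\alpha$ and accepts it when $Z\notin R_{1-\beta}$.*

Thus, up to its boundary, the hypothesis must be a bound on a quantile of a linear statistic. If $D=\mathbb R^m$, nested half-spaces are parallel. In a fully UMP problem, every UMP test then compares one and the same linear statistic with two constants, as in CIS.

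## 4 Final remarks

Nuisance parameters do not always force a restriction to unbiased agnostic tests. Theorem 1 states exactly when the restriction can be removed, and Theorem 2 reduces the question to a property of two conditional quantiles. With one nuisance parameter, it is enough to inspect their second derivatives.

Three cases are not settled here. If $T$ has mass on the boundary of $C$, as in Poisson and binomial models, Theorem 1 applies but Theorem 2 does not. Theorem 3 treats only one nuisance parameter. Theorem 4 does not treat a single size with $\alpha+\beta<1$, for which Example 1 shows that half-spaces are not enough.

## 5 Demonstrations

Lemma 1 is the decomposition into standard tests that is used by Lehmann (1957) and CIS. Lemma 2 is a form of the duality of Krafft and Witting (1967).

**Lemma 1.** *An agnostic test $\phi$ is UMP of size $(\alpha,\beta)$ if and only if $\phi_1$ is UMP of size $\alpha$ for $H_0$ and $\phi_0$ is UMP of size $\beta$ for $H_1$.*

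*Proof.* Sufficiency follows from the definitions. For necessity, compare $\phi$ with the agnostic tests $(0,\psi)$ and $(\psi,0)$, where $\psi$ is a standard test of the appropriate size. ∎

**Lemma 2.** *Let $\psi$ maximize $\mathbb E[\psi f]$ among standard tests of size $\alpha$ for $H_0$, where $f$ is a density. Define*
$$\Delta(F)=\mathbb E\big[(1-\psi)(f-F)^++\psi(F-f)^+\big].$$
*There is an $L^1$-bounded sequence $F_k\in\mathcal F_0$ such that $\Delta(F_k)\to0$ and $\mathbb E[(\alpha-\psi)F_k]\to0$.*

*Proof.* Let $J(\chi,F)=\mathbb E[\chi f]+\mathbb E[(\alpha-\chi)F]$, for $0\le\chi\le1$ and $F\in\mathcal F_0$. The set of such $\chi$ is convex and weak-* compact in $L^\infty(\mu)$, and $J$ is affine and continuous in each argument. By the minimax theorem (Sion, 1958), $\sup_\chi\inf_FJ=\inf_F\sup_\chi J$.

The infimum over $F$ is $\mathbb E[\chi f]$ if $\chi$ has size $\alpha$, and $-\infty$ otherwise. Therefore,
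$$\mathbb E[\psi f]=\inf_{F\in\mathcal F_0}\big\{\mathbb E(f-F)^++\alpha\mathbb EF\big\}.$$
A minimizing sequence is $L^1$-bounded. The expression in braces exceeds $\mathbb E[\psi f]$ by $\Delta(F)+\mathbb E[(\alpha-\psi)F]$. Both terms are nonnegative, so both tend to $0$ along the sequence. ∎

**Proof of Theorem 1.** For a linear combination $F$ of the densities, let $F[u]$ be the function of $T$ obtained by replacing $Y$ with $q(u,T)$. Thus $F=F[U]$ a.s. Write $\psi=\phi_1^*$, so that $\mathbb E[\psi\mid T]=\alpha$. Every threshold $L$ for $\theta\in H_1$ is integrable, since $0\le\alpha L\le\mathbb E[f_\theta\mid T]$. We prove items 1 and 2 for rejection. For acceptance, exchange the hypotheses and replace $(U,\alpha)$ with $(1-U,\beta)$.

*Item 1.* Let $F\in\mathcal F_0$. Since $F[u]$ is nonincreasing in $u$, the function $F[1-\alpha]$ is integrable and $(\alpha-\psi)(F-F[1-\alpha])\ge0$. Also, $\mathbb E[(\alpha-\psi)F[1-\alpha]]=0$. Hence
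$$\mathbb E[(\alpha-\psi)F]\ge\min(\alpha,1-\alpha)\,\mathbb E\big|F-F[1-\alpha]\big|.\tag{2}$$
In particular, $\psi$ has size $\alpha$.

Assume (R). Let $\theta\in H_1$ have the threshold $L\in\mathcal K_0$, and let $\chi$ have size $\alpha$. The inequality $\mathbb E[(\alpha-\chi)F]\ge0$ extends from $\mathcal F_0$ to its closure. Since $(\psi-\chi)(f_\theta-L)\ge0$,
$$\mathbb E[(\psi-\chi)f_\theta]\ge\mathbb E[(\psi-\chi)L]=\mathbb E[(\alpha-\chi)L]\ge0.$$
That is, $\psi$ is UMP.

Conversely, let $\psi$ be UMP and fix $\theta\in H_1$. Take $F_k$ from Lemma 2 with $f=f_\theta$, and let $L_k=F_k[1-\alpha]\ge0$. By (2), $\mathbb E|F_k-L_k|\to0$. Since $\Delta$ is Lipschitz on $L^1$, $\Delta(L_k)\to0$. Jensen's inequality given $T$ yields
$$\mathbb E\big(\alpha L_k-\mathbb E[\psi f\mid T]\big)^+\le\mathbb E[\psi(L_k-f)^+]\le\Delta(L_k)\to0.$$
Therefore $(L_k)$ is uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$ to a function $L$ of $T$.

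Along this subsequence, $F_k$ also converges weakly to $L$. Closed convex sets are weakly closed, so $L\in\mathcal K_0$. The functional $\Delta$ is convex and continuous, hence weakly lower semicontinuous. Thus $\Delta(L)=0$, which says that $L$ is a threshold for $\theta$.

*Item 2.* Sufficiency follows from item 1. Let $\chi$ be UMP of size $\alpha$. Comparison with the constant test gives $\mathbb E_\theta\chi\ge\alpha$ on $H_1$. Hence $\mathbb E[(\chi-\alpha)L]=0$ for every $L\in\mathcal K_0\cap\mathcal K_1$, and Assumption 2 gives
$$\mathbb E[\chi\mid T]=\alpha.\tag{3}$$
For $\theta\in H_1$, the function $L=f_\theta[1-\alpha]$ is a threshold. By (3), $\mathbb E[(\psi-\chi)f_\theta]\ge\mathbb E[(\psi-\chi)L]=0$. Therefore $\psi$ is UMP, and (R) follows from item 1.

*Item 3.* If $\phi$ is UMP, then Lemma 1 and item 2 give (R) and (A). By (3) and its analogue for acceptance, $\alpha+\beta=\mathbb E[\phi_1+\phi_0]\le1$. The converse follows from Lemma 1 and item 1. ∎

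Lemmas 3 and 4 are standard facts about Laplace transforms. Below, "almost every $t$" refers to the law of $T$.

**Lemma 3.** *Let Assumption 3.2 hold, and let $G_k$ be the Laplace transform of $\nu_k$. If $\sup_kG_k(t)<\infty$ for almost every $t$, then a subsequence converges at every point of $C$ to the Laplace transform of a vague limit of the $\nu_k$.*

*Proof.* A subset of $C$ of probability one is dense in the support of $T$, so its convex hull is $C$. By convexity, $\sup_kG_k(t)<\infty$ for every $t\in C$. The measures $\nu_k$ are then uniformly bounded on compact sets, and a subsequence converges vaguely to some $\nu$.

For $t\in C$, take $\delta>0$ such that $t\pm\delta e_i\in C$ for each coordinate vector $e_i$. Then
$$\int e^{s\cdot t+\delta\|s\|_\infty}\nu_k(ds)\le\sum_{i,\pm}G_k(t\pm\delta e_i),$$
which is bounded in $k$. Thus the tails of the integrals $G_k(t)$ are uniformly small, and $G_k(t)\to\int e^{s\cdot t}\nu(ds)$ along the subsequence. ∎

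**Lemma 4.** *The Lévy exponents are the functions in (1). If $d=1$, they are the functions whose second derivative is a Laplace transform.*

*Proof.* Fix $t_0\in C$ and let $K(h)=c(t_0+h)-c(t_0)$. If $e^{c/n}$ is the transform of $\nu_n$, then $e^{s\cdot t_0-c(t_0)/n}\nu_n(ds)$ is a probability whose $n$-th convolution power has cumulant generating function $K$. Hence, if $c$ is a Lévy exponent, $K$ is the cumulant generating function of an infinitely divisible law. Conversely, the real convolution powers of such a law show that each $e^{rc}$ is a Laplace transform.

By Sato (1999, Theorems 8.1 and 25.17), the cumulant generating functions of infinitely divisible laws are
$$b\cdot h+\tfrac12h^\top\Sigma h+\int\big(e^{s\cdot h}-1-s\cdot h\,\mathbb I(|s|\le1)\big)\Pi_0(ds),$$
where $\int\min(1,|s|^2)\Pi_0(ds)<\infty$. They are finite exactly where $\int_{|s|>1}e^{s\cdot h}\Pi_0(ds)<\infty$. Substituting $h=t-t_0$ and $\Pi(ds)=e^{-s\cdot t_0}\Pi_0(ds)$ gives (1), after a change of the affine part.

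For $d=1$, (1) gives $c''(t)=\Sigma+\int s^2e^{st}\Pi(ds)$. Conversely, if $c''$ is the transform of $\rho$, take $\Sigma=\rho(\{0\})$ and $\Pi(ds)=s^{-2}\rho(ds)$ for $s\neq0$. ∎

**Lemma 5.** *Under Assumption 3, both $\mathcal K_0$ and $\mathcal K_1$ consist of the integrable variables $G(T)$, where $G$ is a Laplace transform. Also, Assumptions 1 and 2 hold.*

*Proof.* Assumption 1 is immediate. Let $(0,s)\in\Theta$, and take $\varepsilon>0$ with $(\varepsilon,0)\in\Theta$. On the segment between these points, $e^{\eta Y+\lambda\cdot T}$ is bounded by the sum of its values at the endpoints. By dominated convergence, $e^{s\cdot T}\in\mathcal K_0\cap\mathcal K_1$. Assumption 2 follows from the uniqueness of Laplace transforms.

Let $G$ be the transform of $\nu$, with $\mathbb EG(T)<\infty$. Then $\int M(0,s)\nu(ds)<\infty$, so $(0,s)\in\Theta$ for $\nu$-almost every $s$. If a bounded $h$ satisfies $\mathbb E[hF]\le0$ on $\mathcal F_i$, Fubini's theorem gives $\mathbb E[hG(T)]\le0$. By the Hahn–Banach theorem, $G(T)\in\mathcal K_i$.

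Conversely, let $L(T)\in\mathcal K_0$. There are finite sums
$$F_k(y,t)=\sum_jw_{kj}e^{\eta_{kj}y+\lambda_{kj}\cdot t},\qquad w_{kj}\ge0,\quad\eta_{kj}\le0,$$
such that $F_k(Y,T)\to L(T)$ a.s. Define the Laplace transforms
$$G_k(t)=\sum_{j:\,\eta_{kj}\ge-1}w_{kj}e^{\lambda_{kj}\cdot t}.$$
By Assumption 3.3, for almost every $t$ there are $y<y'$ such that both $F_k(y,t)$ and $F_k(y',t)$ tend to $L(t)$. There is a finite $B=B(y,y')$ such that
$$\big|e^{-\eta y}\mathbb I(\eta\ge-1)-1\big|\le B\big(1-e^{\eta(y'-y)}\big)\quad\text{for all }\eta\le0.$$
Indeed, on $[-1,0]$ the left side is $O(|\eta|)$, and $1-e^{\eta(y'-y)}$ is at least a positive multiple of $|\eta|$. For $\eta<-1$ the left side is $1$, and $1-e^{\eta(y'-y)}$ is bounded away from $0$.

Multiplying by the terms of $F_k(y,t)$ and adding gives
$$|G_k(t)-F_k(y,t)|\le B\big(F_k(y,t)-F_k(y',t)\big)\to0.$$
Thus $G_k\to L$ almost everywhere, and Lemma 3 shows that $L$ is a.s. a Laplace transform. The argument for $\mathcal K_1$ is the same, with $-Y$ in place of $Y$. ∎

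**Proof of Theorem 2.** By Theorem 1 and Lemma 5, it is enough to show that (R) is equivalent to condition 1 and (A) to condition 2. Since $Y=q(U,T)$ with $U$ independent of $T$, the thresholds for $(\eta,\lambda)\in H_1$ are exactly the variables
$$e^{\eta c(T)+\lambda\cdot T}/M(\eta,\lambda),\tag{4}$$
where $c$ is a conditional $(1-\alpha)$-quantile.

If $c=c_1$ is a Lévy exponent, then (4) is a Laplace transform. It is integrable because it is a threshold. Lemma 5 gives (R).

Conversely, assume (R). For all large integers $k$, $(1/k,0)\in H_1$. By (4) and Lemma 5, there are Laplace transforms $G_k$ such that
$$e^{q(1-\alpha,t)}\le G_k(t)^k\le e^{q((1-\alpha)+,t)}\quad\text{for almost every }t.$$
Products of Laplace transforms are Laplace transforms. By Lemma 3, along a subsequence $G_k^k$ converges on $C$ to a Laplace transform $G$, which satisfies the same bounds. In particular, the measure of $G$ is not zero, so $G>0$ on $C$. Hence $c_1=\log G$ is a conditional $(1-\alpha)$-quantile.

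For each $r>0$, along the same subsequence,
$$G_k^{\lfloor rk\rfloor}=(G_k^k)^{\lfloor rk\rfloor/k}\to e^{rc_1}\quad\text{on }C.$$
By Lemma 3 again, $e^{rc_1}$ is a Laplace transform. That is, $c_1$ is a Lévy exponent.

For (A), a point with $\eta=0$ always has the threshold $f_\theta\in\mathcal K_1$. For $\eta<0$, the thresholds are given by (4) with $c$ a conditional $\beta$-quantile. Since $\eta c=|\eta|(-c)$, the preceding argument applies to $-c$, using the points $(-1/k,0)$. ∎

**Proof of Corollary 1.** If $Y$ has the stated form, then $a(u)+b(u)\cdot t$ is a conditional $u$-quantile. Affine functions are Lévy exponents, so Theorem 2 applies.

Conversely, assume that the problem is fully UMP. By Fubini's theorem, for Lebesgue-almost every $u$ one has $q(u,T)=q(u+,T)$ a.s. For such $u$, Theorem 2 at size $(1-u,u)$ gives a convex $c_1$ and a concave $c_0$, both equal to $q(u,\cdot)$ almost everywhere. The convex function $c_1-c_0$ vanishes on a set whose convex hull is $C$. It is therefore nonpositive on $C$ and attains its maximum in this open set, so it is zero. Hence $c_1$ is affine, say $c_1(t)=a(u)+b(u)\cdot t$.

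These affine functions are ordered in $u$ almost everywhere, and hence on $C$. Define them for the remaining $u$ by limits from the left. Monotonicity makes $a$ and $b$ measurable, and Fubini's theorem gives $Y=a(U)+b(U)\cdot T$ a.s. Finally, if $a(u)+b(u)\cdot t$ is nondecreasing in $u$ for every $t\in\mathbb R^d$, then $b$ is constant. ∎

**Proof of Theorem 3.** For a sample of size $n$, Assumption 3 holds with $(\sum Y_i,\sum T_i)$. Item 2 clearly implies item 1.

*Item 3 implies item 2.* In case (i), $\sum Y_i-b\sum T_i$ is independent of $\sum T_i$. In case (ii), the proportions $(T_i-t_0)/\sum_j(T_j-t_0)$ are jointly independent of $\sum T_i$, because the variables are gamma. Hence $\sum(Y_i-y_0)/\sum(T_i-t_0)$ is independent of $\sum T_i$. In both cases the conditional quantiles are affine, and Theorem 2 applies.

*Item 1 implies item 3.* Let $S=T_1+T_2$. By Corollary 1,
$$Y_i=a(U_i)+b(U_i)T_i,\qquad Y_1+Y_2=\tilde a(\tilde U)+\tilde b(\tilde U)S,\tag{5}$$
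where $U_1,U_2,T_1,T_2$ are independent and $\tilde U$ is independent of $S$. The random coefficients have finite second moments, as one sees by conditioning on two different values of $T_i$ or of $S$. If $b(U_1)$ is a.s. constant, then (i) holds. Assume that it is not, so that $C\ne\mathbb R$.

First we identify the law of $T$ by quadratic regression, in the manner of Laha and Lukacs (1960). Subtracting an affine function of $T$ from $Y$ affects neither the form of (5) nor (ii). So assume that $a(U_1)$ and $b(U_1)$ have mean zero. Then
$$\mathbb E[(Y_1+Y_2)^2\mid S]=2\mathbb E[a(U_1)^2]+2\mathbb E[a(U_1)b(U_1)]\,S+2\mathbb E[b(U_1)^2]\,\mathbb E[T_1^2\mid S].$$
By (5), the left side is a polynomial in $S$ of degree at most two. Hence $\mathbb E[T_1^2\mid S]=\gamma_2S^2+\gamma_1S+\gamma_0$ for constants $\gamma_j$.

This conditional expectation is the same under every $\mathbb P_{(0,\lambda)}$. If $m$ and $\sigma^2$ are the mean and variance of $T$ under $\mathbb P_{(0,\lambda)}$, then
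$$\sigma^2+m^2=\gamma_2(2\sigma^2+4m^2)+2\gamma_1m+\gamma_0.$$
Since $m$ ranges over an interval, $\gamma_2\ne\frac12$. Therefore $\sigma^2$ is a polynomial in $m$ of degree at most two. Morris (1982) shows that such a natural exponential family is, up to an affine map, normal, generalized hyperbolic secant, gamma, Poisson, binomial or negative binomial. The first two have $C=\mathbb R$, and the last three are discrete. After an affine change, $T$ is thus gamma and $C=(0,\infty)$.

It remains to show that $a$ is constant. Letting $t\to0$ and $t\to\infty$ in Corollary 1 shows that $a,b,\tilde a,\tilde b$ are nondecreasing. The variable $W=T_1/S$ has a beta law and is independent of $(S,U_1,U_2)$. Let
$$\xi=a(U_1)+a(U_2),\qquad\zeta=Wb(U_1)+(1-W)b(U_2).$$
By (5), for almost every $s>0$, $\xi+s\zeta$ has the same law as $\tilde a(\tilde U)+s\tilde b(\tilde U)$.

Take $\varepsilon>0$ with $(\pm\varepsilon,0)\in\Theta$. For almost every $s$, the moment generating functions of $(\xi,\zeta)$ and $(\tilde a(\tilde U),\tilde b(\tilde U))$ are finite and equal on the segment between $\pm\varepsilon(1,s)$. By convexity they are finite, hence analytic, in a neighborhood of the origin. They agree there on a set of positive Lebesgue measure, so the two pairs have the same law. Since $\tilde a$ and $\tilde b$ are nondecreasing, the support of $(\xi,\zeta)$ has no *discordant* points, that is, no $(x,z)$ and $(x',z')$ with $x<x'$ and $z>z'$.

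Suppose that $a$ is not constant. Choose continuity points $u<v<w$ of both $a$ and $b$ with $a(u)<a(w)$ and $b(u)<b(w)$. Since $W$ has support $[0,1]$, the support of $(\xi,\zeta)$ contains $(a(r)+a(r'),b(r))$ for all $r,r'\in\{u,v,w\}$. Since $Y$ given $T$ has no atoms, $a$ and $b$ cannot both be constant on an interval. Therefore one of the following occurs.

- $a(v)<a(w)$ and $b(u)<b(v)$. Then $(a(u)+a(v),b(v))$ and $(a(u)+a(w),b(u))$ are discordant.
- $a(u)<a(v)$ and $b(v)<b(w)$. Then $(a(u)+a(w),b(w))$ and $(a(v)+a(w),b(v))$ are discordant.

Both are impossible. Hence $a$ is constant and $(Y-a)/T=b(U)$ is independent of $T$. Undoing the affine changes gives (ii). ∎

The convexity argument in Lemma 6 is akin to that of Birnbaum (1955).

**Lemma 6.** *Under Assumption 4, a UMP standard test of a given size, for $H_0$ or for $H_1$, is a.s. unique. It equals $\mathbb I(Z\in R)$ for an open convex set $R\subset D$.*

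*Proof.* By symmetry, consider a UMP test $\psi$ for $H_0$. Let $\theta$ be interior to $H_1$, and take $F_k$ from Lemma 2 with $f=f_\theta$. These are convex functions of $Z$.

Let $p$ be the density of $Z$. For $z\in D$, let $\omega(h)=\min\{p(z+h),p(z-h)\}$. This function is symmetric and positive near $0$, so convexity gives
$$F_k(z)\int\omega(h)\,dh\le\int F_k(z+h)\,\omega(h)\,dh\le\mathbb EF_k.$$
Apply Lemma 3 with $(Z,D)$ in place of $(T,C)$. A subsequence of $F_k$ converges on $D$ to the Laplace transform $F$ of a measure on the closure of $H_0$. By Fatou's lemma, $\Delta(F)=0$.

The function $F/f$ is convex and real analytic on $D$. It is not identically $1$, by uniqueness of Laplace transforms, because $\theta$ is outside the closure of $H_0$. Hence $\{F=f\}$ is a null set, and $\psi=\mathbb I(F/f<1)$ a.s. The average of two UMP tests is UMP, and so is also an indicator. This proves uniqueness. ∎

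**Proof of Theorem 4.** The expectation of any test is continuous on $\Theta$.

*Item 1.* Let $\phi$ be UMP of size $(\alpha,1-\alpha)$. Comparison with constant tests gives $\mathbb E_\theta\phi_1\ge\alpha$ on $H_1$ and $\mathbb E_\theta\phi_0\ge1-\alpha$ on $H_0$. Since $\Theta$ is connected, the hypotheses have a common boundary point. Both inequalities hold there, so $\phi_0+\phi_1=1$ a.s.

By Lemmas 1 and 6, $\phi_0$ and $\phi_1$ are indicators of nonempty open convex subsets of $D$. These sets cover $D$ up to a null set. Their intersection is open and null, hence empty. A separating hyperplane shows that $\phi_1=\mathbb I(Z\in R_\alpha)$ a.s. for an open half-space $R_\alpha$, which satisfies the required inequalities.

Conversely, let $R_\alpha=\{z:v\cdot z>c\}$ satisfy them, and fix $\theta\in H_1$. Let $r^*=\sup\{r:\theta-rv\in\Theta\}$. For $0\le r<r^*$,
$$\mathbb P_{\theta-rv}(Z\in R_\alpha)=\frac{A(r)}{A(r)+B(r)},$$
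where $A(r)$ and $B(r)$ are the $\mu$-integrals of $e^{\theta\cdot Z-r(v\cdot Z-c)}$ over $\{Z\in R_\alpha\}$ and its complement. Both are positive, $A$ is strictly decreasing and $B$ is increasing. If $r^*=\infty$, then $A(r)\to0$. If $r^*<\infty$, then $\theta-r^*v\notin\Theta$, so $B(r)\to\infty$ by monotone convergence.

Thus the probability decreases strictly and continuously to $0$, and equals $\alpha$ at some $r\ge0$. For $r<r'<r^*$ the probability is below $\alpha$, so $\theta-r'v\in H_0$. By continuity, every standard test of size $\alpha$ has expectation at most $\alpha$ at $\theta-rv$. The Neyman–Pearson lemma for $\theta-rv$ against $\theta$ shows that $\mathbb I(Z\in R_\alpha)$ is most powerful at $\theta$. It is therefore UMP of size $\alpha$ for $H_0$. By symmetry, $\mathbb I(Z\notin R_\alpha)$ is UMP of size $1-\alpha$ for $H_1$. Lemma 1 completes the proof.

*Item 2.* By item 1, a fully UMP problem has half-spaces $R_\alpha$ for all $\alpha$. Given such half-spaces, the preceding paragraph and Lemma 6 show that $\mathbb I(Z\in R_\alpha)$ and $\mathbb I(Z\notin R_{1-\beta})$ are the unique UMP standard tests of sizes $\alpha$ and $\beta$. By Lemma 1, a UMP agnostic test of size $(\alpha,\beta)$ exists if and only if their sum is at most $1$ a.s. Since $Z$ has positive density on $D$, this is equivalent to $R_\alpha\cap D\subset R_{1-\beta}$. ∎
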